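# Trading Memory for Samples in the Discovery of Unexpected Patterns, Relative to a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the search for the attribute set on which a database deviates most from a Bayesian network, up to an additive error $\varepsilon$. For $m$ binary attributes and fixed $\varepsilon$, a sample of $O(m)$ records is known to suffice, but it occupies $\Theta(m^2)$ bits. We ask how much of this memory can be saved by an algorithm that reads independently drawn records, each once.

Fix $\varepsilon\le10^{-4}$. With $O(m)$ records, we prove that $\Omega(m^2)$ bits are necessary. With $m^{2-\gamma}$ bits, for fixed $0<\gamma<1/2$, we prove that $m^{\Omega(1+\gamma\log(1/\varepsilon))}$ records are necessary. Both bounds are unconditional and hold for networks without edges. The second exponent is optimal up to an absolute constant factor on instances in which every attribute is either sparse in the data or far from deterministic in the network. The lower bounds extend to agnostic learning of conjunctions.

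**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian Networks, Sampling, Memory Lower Bounds

## 1. INTRODUCTION

A pattern deserves attention when it contradicts what the user already believes. If these beliefs form a Bayesian network, the contradiction can be measured by the difference between the frequency of an itemset and its predicted probability [11]. Jaroszewicz and Scheffer [10] showed that the approximately strongest contradictions can be found by sampling. Their algorithm AprioriBNS has a sample bound of $O(m\varepsilon^{-2}\log\frac1\delta)$ for $m$ attributes, error $\varepsilon$ and failure probability $\delta$, even on an infinite stream.

This guarantee does not address memory. AprioriBNS discards each batch of records after use, but it keeps counters for a set of candidates that can be exponentially large. One could keep the sample instead, which takes $\Theta(m^2)$ bits for fixed $\varepsilon$. In the largest experiment of [10], with 1003 attributes, the sampled rows amount to nearly a gigabyte. Yet a binary record has only $m$ bits, and so does the answer. It is natural to hope for a method that needs far less than $m^2$ bits, at the price of moderately more records.

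We show that the sample bound of [10] forces quadratic memory when $\varepsilon\le 10^{-4}$. We then determine, up to a constant factor in the exponent, what a saving costs on instances with dense and sparse attributes (Definition 3): reducing the memory by a factor $m^\gamma$ takes $m^{\Theta(1+\gamma\log(1/\varepsilon))}$ records. In particular, there are no constants $c,\gamma>0$ and function $f$ such that $f(\varepsilon)m^c$ sampled records and $f(\varepsilon)m^{2-\gamma}$ bits always suffice. The difficulty is unrelated to inference, because our hard networks have no edges.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives an algorithm and the main theorem. Section 5 describes the hard instances, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

Mining a stored sample goes back at least to Toivonen [17]. Liberty et al. [13] show that a sample is essentially the smallest summary from which itemset frequencies can be recovered. Such a summary must answer queries posed after the data have passed. Our algorithms return a single set of their own choosing, so that bound does not apply.

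Raz [16] proved that learning parities needs quadratic memory or exponentially many samples. Later work covers sparse parities [12], general extractor matrices [8] and noisy labels [7], recently with the optimal dependence on the noise [18]. A parity of $k$ bits has correlation $2^{-O(k)}$ with a conjunction [3]. These results therefore bear on our problem, but for fixed $\varepsilon$ this route gives bounds that are only nearly linear in $m$. Section 5 explains why the extractor theorem does not give our bounds either.

Dagan and Shamir [2] obtain quadratic bounds for detecting correlations that are polynomially small in $m$. Brown, Bun and Smith [1] obtain nearly quadratic bounds at constant error for other hypothesis classes, such as 2-DNF formulas. Both bounds decay in inverse proportion to the number of samples. Recent tradeoffs also cover planted structures [6] and Gaussian models [19]. We know of no published bound of the form $m^{1+\Omega(1)}$ for our problem at fixed $\varepsilon$, even with $O(m)$ records.

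Our proofs borrow several ideas. The bound for $O(m)$ records combines a standard direct sum argument with the "bounded independence plus noise" method of Haramaty, Lee and Viola [9], using a decomposition of Forbes and Kelley [4]. For longer streams, we attach to the algorithm a list of records that it is treated as remembering. This is in the spirit of the affine simulation in [16], although the rule for forgetting and its analysis are different. Masking a bit by the parity of a few secret positions is an idea from bounded storage cryptography [14]. The sparse half of our instance is a planted XOR problem (see, e.g., [5]).

## 3. PROBLEM SETTING

Let $Z$ be a set of $m$ binary attributes. An *itemset* $C$ on $I\subseteq Z$ assigns a value to each attribute of $I$. We write $P^D(C)$ for its frequency in the database $D$ and $P^{BN}(C)$ for its probability in the network $BN$. Logarithms are to base 2.

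**Definition 1** ([10, 11]). *The discrepancy of an itemset $C$ is $|P^D(C)-P^{BN}(C)|$. The interestingness $\mathcal I(I)$ is the largest discrepancy of an itemset on $I$. An attribute set $I$ is a correct answer if*
$$\mathcal I(I)\ge\max_{I'\subseteq Z}\mathcal I(I')-\varepsilon .$$

This is the approximate problem of [10] with one returned set. We charge an algorithm only for the records it draws and for what it carries from one record to the next.

**Definition 2.** *An $(N,s)$-algorithm reads $N$ records in sequence, drawn independently and uniformly from $D$. After each record it is in one of at most $2^s$ states. The next state is an arbitrary function of the current state, the new record, the step number, the network and a read-only random string. The output is a function of the final state, the network and the random string. The algorithm solves an instance if its answer is correct with probability at least $2/3$.*

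Thus time, exact inference and samples from the network are all free. The algorithm cannot, however, request a particular record again.

Our matching upper bound concerns data that resemble a customer profile joined with a shopping basket.

**Definition 3.** *An instance $(BN,D)$ is mixed if $Z$ has a given partition into dense and sparse attributes such that:*

1. *every entry in the conditional probability table of a dense attribute is at most $3/4$;*
2. *on average, a record of $D$ has at most $\sqrt m$ sparse attributes equal to 1.*

The graph of the network is unrestricted, and so is the behavior of the dense attributes in $D$.

## 4. TRADING MEMORY FOR SAMPLES

We first describe how memory can be saved. An itemset with many dense attributes is improbable in the network, and it stays improbable when all but $O(\log\frac1\varepsilon)$ of them are dropped. We can therefore guess where the remaining dense attributes lie and store only that part of each record. Table 1 tries all guesses in turn. Its running time is exponential.

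**Table 1: Discovery from projected batches**

> **Input:** a mixed instance, the error $\varepsilon$, and a number $q$ of groups.
>
> 1. **Let** $L=\lceil\log_{4/3}(4/\varepsilon)\rceil$ and $N_0=\lceil32\varepsilon^{-2}\ln(6\cdot3^mq^L)\rceil$. Split the dense attributes into $q$ groups of size at most $\lceil m/q\rceil$.
> 2. **For each** of the $q^L$ sequences of $L$ groups:
>    - (a) **Draw** $N_0$ records. For each, store its values on the chosen groups and the list of its sparse attributes that equal 1. Replace any list longer than $8\sqrt m/\varepsilon$ by the empty list.
>    - (b) **Score** every itemset that uses only the chosen groups and sparse attributes. Its score is its discrepancy in the stored batch, rounded to the nearest multiple of $\varepsilon/4$.
>    - (c) **Keep** the best itemset so far and its score. Delete the batch.
> 3. **Return** the attribute set of the best itemset.

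Our main result says that no algorithm achieves a substantially better exchange rate.

**Theorem 1.** *The following statements hold for all sufficiently large $m$.*

*(a) Fix $0<\varepsilon\le10^{-4}$ and $c\ge1$. Every $(N,s)$-algorithm with $N\le cm$ that solves all mixed instances has $s=\Omega(m^2)$, with a constant that depends only on $c$.*

*(b) Fix $0<\varepsilon\le10^{-4}$ and $0<\gamma<1/2$. Let $N^*$ be the least $N$ for which some $(N,m^{2-\gamma})$-algorithm solves all mixed instances. Then*
$$\max\left\{m,\;m^{\frac{\gamma}{40}\log\frac1\varepsilon}\right\}\;<\;N^*\;\le\;m^{1+3\gamma\log\frac1\varepsilon}.\tag{1}$$

*(c) Fix $c\ge1$, and let $\varepsilon=\varepsilon(m)$ tend to zero, however slowly. Every $(N,s)$-algorithm with $N\le m^c$ that solves all mixed instances has $s\ge m^{2-o(1)}/\varepsilon$.*

*All lower bounds hold even if only networks without edges are considered.*

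The lower bounds apply a fortiori to algorithms for arbitrary instances. Part (a) is tight once $c$ is a large enough multiple of $\varepsilon^{-2}$. Indeed, by Hoeffding's inequality and a union bound over the $3^m$ itemsets, storing $O(m/\varepsilon^2)$ records solves every instance.

The lower bounds do not depend on the form of the output.

**Corollary 1.** *The lower bounds of Theorem 1 also hold for each of the following tasks, with success probability $2/3$.*

*(i) Given a network without edges, decide whether $P^D=P^{BN}$ or $\max_I\mathcal I(I)\ge2\varepsilon$.*

*(ii) Given independent labeled examples whose $m$ binary attributes follow a known product distribution, output any classifier whose error exceeds that of the best conjunction by at most $\varepsilon$.*

## 5. THE HARD INSTANCES

Choose an integer $k\ge2$ and a rational $\rho\in(0,1)$, and let $\ell=\lfloor m/(2k)\rfloor$. A record consists of two $k\times\ell$ arrays $u$ and $w$. Any remaining attributes are sparse and always 0. In the network, all entries are independent:

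- each dense attribute $u[j,a]$ is a fair sign in $\{-1,1\}$;
- each sparse attribute $w[j,a]\in\{0,1\}$ equals 1 with probability $1/\ell$.

The database depends on a *key* $T\in[\ell]^k$ and a *table* $x\in\{-1,1\}^{k\times\ell}$. Call $w$ *active* if each row $j$ contains exactly one 1, at a position that we denote by $a_j$. Define
$$\chi_T(u)=\prod_{j=1}^ku[j,T_j],\qquad h_x(w)=\begin{cases}\prod_{j=1}^kx[j,a_j]&\text{if $w$ is active,}\\0&\text{otherwise,}\end{cases}$$
and
$$P^D(u,w)=P^{BN}(u,w)\,\bigl(1+\rho\,\chi_T(u)\,h_x(w)\bigr).\tag{2}$$
These probabilities are rational, so a finite database realizes them. The marginal of $w$ is the same as in the network. Hence the instance is mixed whenever $k\le\sqrt m$.

The intuition is as follows. The table is long, so a discrepancy shows only when nearly $m$ records are considered together. The key is short, but until it is known, one cannot tell which dense attributes are worth storing. Nearly $m$ bits must then be kept for each of these records. The Appendix proves that the two costs multiply.

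The extractor theorem [8] does not capture this effect. It gives a memory bound $\Omega(b_1b_2)$ if all submatrices with a $2^{-b_1}$ fraction of the records and a $2^{-b_2}$ fraction of the secrets are nearly balanced. Our matrix $\chi_T(u)h_x(w)$ becomes constant once we fix $T$, an active $w$, the value $\chi_T(u)$ and $k$ entries of $x$. This leaves a fraction $m^{-O(k)}$ on both sides, so the theorem yields at most $O(km\log m)$ for this matrix.

## 6. CONCLUSION

We studied how far sampling-based discovery of unexpected patterns can be improved in terms of memory. For fixed $\varepsilon\le10^{-4}$, we draw two conclusions. (1) At the sample size of [10], storing the whole sample is optimal up to a constant factor. (2) On mixed instances, saving a factor $m^\gamma$ with $0<\gamma<1/2$ is possible and takes $m^{\Theta(1+\gamma\log(1/\varepsilon))}$ records.

The results are asymptotic. We have not optimized the constants, and they are too weak to give numerical predictions for the experiments of [10]. Two questions remain open. The first is whether the upper bound in (1) extends to instances that are not mixed. The second is whether the factor $1/\varepsilon$ in Theorem 1(c) can be raised to $1/\varepsilon^2$.

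## APPENDIX

## A. PROOF OF THEOREM 1

We prove the upper bound in A.1. In A.2 we reduce the lower bounds to a statement about two random streams. We establish that statement for short streams in A.3 and for long streams in A.4, and we choose the parameters in A.5.

### A.1 Projected Batches Yield a Correct Answer

**Theorem 2.** *The algorithm of Table 1 solves every mixed instance. For fixed $\varepsilon$ and $q\le m$, it uses $O(mq^L)$ records and $O(m^2/q+m^{3/2}\log m)$ bits.*

*Proof.* Let $C^*$ be an itemset of the largest discrepancy $\mathcal I^*$. If $C^*$ has more than $L$ dense attributes, drop all but $L$ of them to obtain $C'$. Otherwise let $C'=C^*$.

We claim that $C'$ has discrepancy at least $\mathcal I^*-\varepsilon/4$. Suppose that attributes were dropped. Sampling the network in topological order shows that
$$P^{BN}(C^*)\le P^{BN}(C')\le(3/4)^L\le\varepsilon/4.$$
If $P^D(C^*)<P^{BN}(C^*)$, then $\mathcal I^*\le\varepsilon/4$ and the claim is trivial. Otherwise $P^D(C')\ge P^D(C^*)\ge\mathcal I^*$, and the claim follows.

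By Markov's inequality, emptying the long lists alters at most a fraction $\varepsilon/8$ of $D$. By Hoeffding's inequality, all batch frequencies are within $\varepsilon/8$ of their means, except with probability
$$2\cdot3^mq^Le^{-N_0\varepsilon^2/32}\le1/3.$$
Rounding adds at most $\varepsilon/8$, so all scores are then accurate to $3\varepsilon/8$. Some round scores $C'$. The winner therefore has discrepancy at least $\mathcal I^*-\varepsilon/4-3\varepsilon/4$.

Finally, $N_0=O(m)$, and a stored record takes $O(m/q+\sqrt m\log m)$ bits. ∎

### A.2 A Correct Answer Reveals the Key

From now on we work with the instances of Section 5 and write $\theta=\rho\,11^{-k}$.

**Lemma 1.** *For all $T$ and $x$, some itemset $C$ has $P^D(C)-P^{BN}(C)\ge\theta$. If $\varepsilon\le\theta/2$, then every correct answer contains the $k$ attributes $u[j,T_j]$ and has at most $4k$ dense attributes.*

*Proof.* Let $C$ have dense part $C_u$ and sparse part $C_w$. With expectations taken in the network, Equation 2 gives
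$$P^D(C)-P^{BN}(C)=\rho\;\mathbb E[1_{C_u}\chi_T]\;\mathbb E[1_{C_w}h_x].\tag{3}$$

In each row of $x$, choose a majority sign. Let $C_w$ require $w[j,a]=0$ wherever $x[j,a]$ has the other sign. Then
$$|\mathbb E[1_{C_w}h_x]|\ge\Bigl(\tfrac12(1-1/\ell)^{\ell-1}\Bigr)^k\ge(2e)^{-k}.$$
Let $C_u$ fix the $k$ key attributes so that (3) is positive. Its value is at least $\rho(4e)^{-k}\ge\theta$.

A correct answer thus has interestingness at least $\theta/2$. Suppose it has $n$ dense attributes. The right side of (3) vanishes unless these include all key attributes, and it is at most $\rho2^{-n}$ in absolute value. Hence $n\le1+k\log11\le4k$. ∎

Call a random vector $h\in\{-1,0,1\}^N$ *$d$-wise independent* if some fixed coordinates are always 0 and any $d$ or fewer of the others are independent fair signs.

**Lemma 2.** *Draw $w_1,\dots,w_N$ independently from the network. Except with probability at most*
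$$F=\sum_{j=1}^d\binom Nj(j/\ell)^{jk/2},$$
*the vector $(h_x(w_i))_{i\le N}$ is $d$-wise independent over a uniform choice of $x$.*

*Proof.* Independence fails only if, for some set of $j$ active records with $1\le j\le d$, the product of their values $h_x(w_i)$ is constant in $x$. In each row, their $j$ positions must then split into equal pairs. Given that the records are active, the positions are independent and uniform. There are at most $j^{j/2}$ pairings, and each has probability $\ell^{-j/2}$. The $k$ rows are independent, and a union bound completes the proof. ∎

Let $U=\{-1,1\}^{k\times\ell}$. A *program* is a deterministic algorithm that reads $u_1,\dots,u_N\in U$ and has at most $2^s$ states after each step. Its transitions may depend on the step. We write $v_t$ for its state after step $t$.

Let $T$ be uniform, and let $h$ be $d$-wise independent and independent of $T$. We compare two experiments.

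- Under $\Pr_0$, the $u_i$ are uniform and independent of each other and of $(T,h)$.
- Under $\Pr_1$, given $(T,h)$, the $u_i$ are independent, and $u_i$ has density $1+\rho h_i\chi_T$ relative to the uniform distribution.

Let $\Delta$ be the supremum, over all programs and all such $h$, of the total variation distance between the two laws of $(T,v_N)$.

**Lemma 3.** *Suppose that $\varepsilon\le\theta/2$, $\ell\ge500$, $F\le1/99$ and $\Delta\le1/4$. Then no $(N,s)$-algorithm solves all the instances (2).*

*Proof.* Choose $T$ and $x$ uniformly. The sparse parts $w_i$ of the records are independent of $(T,x)$. Fix them and the random string. The algorithm becomes a program whose output depends only on $v_N$. Except with probability $F$, its input is distributed as under $\Pr_1$ for a $d$-wise independent $h$.

Under $\Pr_0$, the output is independent of $T$. Consider an output with $n_j$ dense attributes in row $j$, where $\sum_jn_j\le4k$. It contains the key with probability $\prod_j(n_j/\ell)\le(4/\ell)^k\le1/16$. By Lemma 1, the average success probability is at most $1/99+1/4+1/16<2/3$. ∎

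### A.3 Linearly Many Records Require Quadratic Memory

**Theorem 3.** *Let $\rho=1/2$, let $d=4b$ for a positive integer $b$, and let $B=\lceil N/b\rceil$. Then*
$$\Delta\le\frac{2B^2(s/\ell+1)}{b}+B\,2^{-b/2}.$$

*Proof.* Cut the stream into $B$ blocks of length at most $b$, and let $\Pi$ list the states at the ends of the blocks. Write $y^T=(\chi_T(u_i))_{i\le N}$, which is uniform under $\Pr_0$.

**Little is stored about a typical key.** For a fixed $T$, the $\ell$ keys $T+(a,\dots,a)$, taken modulo $\ell$, use disjoint attributes. Their vectors $y$ are therefore independent under $\Pr_0$, and their mutual informations with $\Pi$ sum to at most $H(\Pi)\le Bs$. Hence the mutual information between $\Pi$ and $y^T$, averaged over $T$, is at most $Bs/\ell$.

Fix $T$ and a possible value $\pi$ of $\Pi$. The event $\Pi=\pi$ is a product set over the blocks. So under $\Pr_0$, the conditional density of $y^T$ is a product $g_1\cdots g_B$ of densities on the blocks. The mutual information above is the average over $\pi$ of $\sum_j\mathbb E[g_j\log g_j]$, where $\mathbb E$ refers to uniform signs.

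Put $R=b/(2B)$, $g_j'=g_j\,1[g_j\le2^R]$ and $\alpha_j=1-\mathbb Eg'_j$. Since $z\log z\ge-1$ for $z\ge0$, we have $\mathbb E[g_j\log g_j]\ge R\alpha_j-1$. Thus
$$\mathbb E_{T,\pi}\sum_j\alpha_j\le\frac{Bs/\ell+B}{R}.\tag{4}$$

**Bounded densities do not detect $h$.** Write $h_S=\prod_{i\in S}h_i$, and let $\widehat{g'_j}(S)$ denote Fourier coefficients. Define
$$G_j(h)=\mathbb E_y\Bigl[g'_j(y)\prod_{i\in\text{block }j}\bigl(1+\tfrac12h_iy_i\bigr)\Bigr]=\sum_{S\subseteq\text{block }j}\widehat{g'_j}(S)\,2^{-|S|}h_S .$$
Then $0\le G_j\le2^R$. Since $g_j\ge g_j'$,
$$\frac{\Pr_1[\Pi=\pi\mid T]}{\Pr_0[\Pi=\pi]}\ge\mathbb E_h\prod_jG_j(h).\tag{5}$$

Expand the product over tuples $(S_1,\dots,S_B)$. The constant term is $\prod_j(1-\alpha_j)\ge1-\sum_j\alpha_j$. Terms of total degree between 1 and $b-1$ have mean zero.

Group the other terms by the first $j$ for which $|S_1|+\dots+|S_j|\ge b$. Group $j$ sums to $W_j(h)\prod_{i>j}G_i(h)$, where the polynomial $W_j$ has only monomials with degree in $[b,2b)$. These monomials are orthogonal because $h$ is $4b$-wise independent. By Parseval's identity,
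$$\mathbb E_hW_j^2\le4^{-b}\prod_{i\le j}\mathbb E\,(g'_i)^2\le4^{-b+Rj}.$$
Each group therefore contributes at most $2^{-b+RB}=2^{-b/2}$ in absolute value.

The ratio in (5) is consequently at least $1-\sum_j\alpha_j-B2^{-b/2}$. The total variation distance between the laws of $(T,\Pi)$ is the $\Pr_0$-expectation of the positive part of one minus this ratio. Equation 4 completes the proof. ∎

### A.4 A Small Memory Forgets Records Before It Can Use Them

Theorem 3 charges $s$ new bits for every block, which is too generous when the stream is long. We now use the fact that the same $s$ bits must serve throughout. We begin with a form of the standard level-$k$ inequality.

**Lemma 4.** *Let $\kappa\ge2k$ and $\eta=(4\kappa/(k\ell))^{k/2}$. Every $f:U\to[0,\infty)$ satisfies*
$$\mathbb E_T\bigl|\mathbb E_u[f\chi_T]\bigr|\le\eta\,\mathbb Ef+2^{-\kappa}\max f .$$

*Proof.* The left side is at most $\mathbb Ef$, so the claim is trivial if $\mathbb Ef\le2^{-\kappa}\max f$. Otherwise scale $f$ so that $\mathbb Ef=1$ and $f\le2^\kappa$.

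The left side equals $\mathbb E[fg]$, where $g=\ell^{-k}\sum_T\pm\chi_T$ for suitable signs. This $g$ has degree $k$, and $\|g\|_2=\ell^{-k/2}$. Bonami's inequality [15, Theorem 9.21] states that $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$ and $g$ of degree at most $k$. Take $p=\kappa/k$. Since $\|f\|_{p/(p-1)}\le2^{\kappa/p}=2^k$, Hölder's inequality gives $\mathbb E[fg]\le2^k(p/\ell)^{k/2}=\eta$. ∎

**Theorem 4.** *Let $\kappa$ and $\eta$ be as in Lemma 4, and let $\beta=N^d2^{-\kappa/2}$. For every positive integer $r$,*
$$\Delta\le N\left(\eta+\beta+2^s\beta^r+\Bigl(\frac{e(d+r)\rho}{d}\Bigr)^d\right).\tag{6}$$

We need one more lemma before the proof. Fix a program and the law of $h$. Let $J\subseteq[N]$ contain each index independently with probability $\rho$, independently of $(T,h)$. We generate $\Pr_1$ by giving $u_i$ the density $1+h_i\chi_T$ if $i\in J$, and the uniform distribution otherwise. Under $\Pr_0$, the set $J$ is independent of the stream.

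For a fixed set $K\subseteq[t]$, write $u_K=(u_i)_{i\in K}$ and
$$p_t(v\mid u_K)=\Pr\nolimits_0[v_t=v\mid u_K].$$
This quantity does not depend on $J$, $T$ or $h$.

**Definition 4.** *Let $|K|=d$. An index $i\in K$ is exposed in $(t,v,K,u_K)$ if*
$$p_t(v\mid u_K)>2^{\kappa/2}\,p_t(v\mid u_{K\setminus\{i\}}).$$
*The set $K$ is locked in $(t,v,K,u_K)$ if all of its indices are exposed.*

The average of $p_t(v\mid u_K)$ over $u_i$ is $p_t(v\mid u_{K\setminus\{i\}})$. So for fixed $t$, $v$, $K$ and $u_{K\setminus\{i\}}$, a uniform $u_i$ makes $i$ exposed with probability at most $2^{-\kappa/2}$.

Locked sets may well exist. Storing the coordinatewise product of $d$ records, for example, can lock them. The next lemma shows that a small memory is unlikely to lock a set that lies entirely inside the hidden set $J$.

**Lemma 5.** *Fix $t$, and let $\mathcal F$ be the family of $d$-sets $K\subseteq[t]$ that are locked in $(t,v_t,K,u_K)$. Then*
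$$\Pr\nolimits_0[\text{some }K\in\mathcal F\text{ is contained in }J]\le2^s\beta^r+\bigl(e(d+r)\rho/d\bigr)^d.$$

*Proof.* A *ladder* of length $r$ is a sequence $(K_1,i_1),\dots,(K_r,i_r)$ of $d$-sets and indices with
$$i_j\in K_j\setminus(K_1\cup\dots\cup K_{j-1})\quad\text{for all }j.$$

Fix a state $v$ and a ladder. Let $E_j$ be the event that $i_j$ is exposed in $(t,v,K_j,u_{K_j})$. The events $E_1,\dots,E_{r-1}$ do not depend on $u_{i_r}$. Given all other records, $E_r$ has probability at most $2^{-\kappa/2}$. By induction, all $r$ events hold with probability at most $2^{-\kappa r/2}$. There are at most $2^s$ states and $N^{dr}$ ladders. Hence, except with probability $2^s\beta^r$, no ladder of length $r$ consists of members of $\mathcal F$.

Fix a stream with this property. This fixes $\mathcal F$ and leaves the distribution of $J$ unchanged. We reveal $J$ by the following search.

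1. Take the first member of $\mathcal F$ that contains no index already known to lie outside $J$. If there is none, stop.
2. Query its unqueried indices one at a time. If one lies outside $J$, abandon the set and return to step 1. If all lie in $J$, stop.

Pair each abandoned set with the index that caused its abandonment. Later sets avoid this index, so these pairs, in reverse order, form a ladder. The search thus receives fewer than $r$ negative answers.

If some member of $\mathcal F$ lies in $J$, the search ends by finding one, and so it receives at least $d$ positive answers. The successive answers are independent, each positive with probability $\rho$. Continue them with fresh coins if the search stops early. At least $d$ of the first $d+r$ answers must then be positive, which has probability at most $\binom{d+r}d\rho^d\le(e(d+r)\rho/d)^d$. ∎

*Proof of Theorem 4.* Fix $J$. We extend the program by a *ledger* of records, starting from $K_0=\emptyset$. Step $t$ has two parts.

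- **Reading.** Compute $v_t$. Let $K_t^+=K_{t-1}\cup\{t\}$ if $t\in J$, and $K_t^+=K_{t-1}$ otherwise.
- **Forgetting.** If $|K_t^+|<d$, let $K_t=K_t^+$. Otherwise obtain $K_t$ by deleting the least index that is not exposed in $(t,v_t,K_t^+,u_{K_t^+})$. If $K_t^+$ is locked, delete its least index.

The extended states are $\xi_t^+=(v_t,K_t^+,u_{K_t^+})$ and $\xi_t=(v_t,K_t,u_{K_t})$. Note that $\xi_t^+$ is a function of $(\xi_{t-1},u_t)$, and $\xi_t$ is a function of $\xi_t^+$. Neither function involves $T$ or $h$. Table 2 lists the remaining notation.

**Table 2: Notation for the proof of Theorem 4, with $J$ fixed**

| Symbol | Meaning |
|---|---|
| $\mu_t,\ \mu_t^+$ | laws of $\xi_t$ and $\xi_t^+$ under $\Pr_1$, given $(T,h)$ |
| $\nu_t,\ \nu_t^+$ | laws of $\xi_t$ and $\xi_t^+$ under $\Pr_0$, which do not depend on $(T,h)$ |
| $\Lambda(\xi)$ | $\prod_{i\in K}(1+h_i\chi_T(u_i))$, for $\xi=(v,K,u_K)$ |
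| $\xi+(i,u)$ | $\xi$ with index $i$ and record $u$ added to the ledger |
| $\delta_t$ | $\mathbb E_{T,h}\lVert\mu_t-\Lambda\nu_t\rVert_1$ |

We have $\Lambda\ge0$. A ledger has at most $d$ entries, so $d$-wise independence gives
$$\mathbb E_h\Lambda(\xi)=1\quad\text{for every }T\text{ and }\xi.\tag{7}$$
Our invariant is that $\delta_t$ is small, which means that the ledger accounts for nearly all of the likelihood ratio. Clearly $\delta_0=0$.

**Reading.** Given $(T,h)$, this part applies a Markov kernel that takes $\mu_{t-1}$ to $\mu_t^+$. The same kernel takes $\Lambda\nu_{t-1}$ to $\Lambda\nu_t^+$, because the density of $u_t$ is exactly the new factor of $\Lambda$ (or 1 if $t\notin J$). Markov kernels do not increase $L_1$ distance, so
$$\mathbb E_{T,h}\|\mu_t^+-\Lambda\nu_t^+\|_1\le\delta_{t-1}.$$

**Forgetting.** Write $\xi^+\to\xi$ if forgetting turns $\xi^+$ into $\xi$. This map does not increase $L_1$ distance either. By the triangle inequality,
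$$\delta_t\le\delta_{t-1}+\mathbb E_{T,h}\sum_\xi\Bigl|\sum_{\xi^+\to\xi}\bigl(\Lambda(\xi^+)-\Lambda(\xi)\bigr)\nu_t^+(\xi^+)\Bigr|.$$
Terms with $\xi^+=\xi$ vanish. For $\xi^+=\xi+(i,u)$, the difference in parentheses is $\Lambda(\xi)h_i\chi_T(u)$. We move the sum over $i$ outside the absolute value, use $|h_i|\le1$, and then average $\Lambda(\xi)$ over $h$ by (7). This gives
$$\delta_t-\delta_{t-1}\le\sum_{\xi,i}\mathbb E_T\Bigl|\sum_{u:\ \xi+(i,u)\to\xi}\nu_t^+\bigl(\xi+(i,u)\bigr)\chi_T(u)\Bigr|.\tag{8}$$

Locked ledgers contribute at most $\Pr_0[K_t^+\text{ is locked}\mid J]$ to (8). For the others, define
$$f_{\xi,i}(u)=|U|\;\nu_t^+\bigl(\xi+(i,u)\bigr)$$
if the ledger of $\xi+(i,u)$ is not locked and $\xi+(i,u)\to\xi$. Let $f_{\xi,i}(u)=0$ otherwise. The remaining contribution is at most $\sum_{\xi,i}\mathbb E_T|\mathbb E_u[f_{\xi,i}\chi_T]|$, and we apply Lemma 4 to each term.

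Each extended state is counted at most once, so $\sum_{\xi,i}\mathbb Ef_{\xi,i}\le1$.

To bound the maxima, let $\xi=(v,K',u_{K'})$ with $|K'|=d-1$, and put $K=K'\cup\{i\}$ and $u_i=u$. The event $\xi_t^+=\xi+(i,u)$ implies that $v_t=v$ and that the records indexed by $K$ equal $u_K$. Moreover, $i$ is not exposed whenever $f_{\xi,i}(u)>0$. For such $u$,
$$f_{\xi,i}(u)\le|U|^{-(d-1)}p_t(v\mid u_K)\le2^{\kappa/2}\,|U|^{-(d-1)}p_t(v\mid u_{K'}).$$
For fixed $(K',i)$, the right side sums to $2^{\kappa/2}$ over $v$ and $u_{K'}$. There are at most $N^d$ pairs $(K',i)$, so $\sum_{\xi,i}\max f_{\xi,i}\le N^d2^{\kappa/2}$. Lemma 4 now yields
$$\delta_t-\delta_{t-1}\le\eta+\beta+\Pr\nolimits_0[K_t^+\text{ is locked}\mid J].\tag{9}$$

**Final step.** By (7), $\mathbb E_h[\Lambda\nu_N]=\nu_N$, and therefore $\mathbb E_T\|\mathbb E_h\mu_N-\nu_N\|_1\le\delta_N$. The total variation distance between the two laws of $(T,v_N)$ is thus at most $\mathbb E_J\delta_N$. Sum (9) over $t$ and average over $J$. Since $K_t^+\subseteq J$, Lemma 5 bounds the probability of a locked ledger at each step. This proves (6). ∎

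### A.5 The Parameters Can Be Chosen as Claimed

**Theorem 5.** *Let $M=100N$, $\lambda=\log M$ and $\tau=M^{2/k}$. Suppose that the integer $k$ satisfies*
$$2\le k\le\lambda,\qquad36\cdot11^k\varepsilon\le1,\qquad m\ge128\,\tau\lambda^2 .$$
*Then every $(N,s)$-algorithm that solves all mixed instances without edges has*
$$s>\frac{m^2}{2^{21}\,11^k\,\varepsilon\,\tau^2\lambda}.\tag{10}$$

*Proof.* Choose a rational $\rho$ between $2\cdot11^k\varepsilon$ and $3\cdot11^k\varepsilon$. Then $\varepsilon\le\theta/2$ and $\rho\le1/12$. The hypotheses give $k\le\sqrt m$, so the instances are mixed. They also give $\tau\ge4$, $k\ell\ge m/4$ and $\ell\ge32\tau\lambda\ge500$. Set
$$\kappa=\frac{k\ell}{4\tau},\qquad d=\Bigl\lfloor\frac{\kappa}{4\lambda}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac d{12\rho}\Bigr\rfloor .$$
Then
$$\kappa\ge\frac m{16\tau}\ge8\lambda^2\ge 2k,\qquad d\ge\frac\kappa{8\lambda}\ge\lambda,\qquad r\ge\max\Bigl\{d,\frac d{24\rho}\Bigr\}.$$

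Suppose that (10) fails. We have
$$\frac{\kappa r}8\ge\frac{\kappa^2}{1536\,\lambda\rho}\ge\frac{m^2}{2^{21}\,11^k\,\varepsilon\,\tau^2\lambda},$$
so $s\le\kappa r/8$. Each of the four terms in (6) is now at most $1/M=2^{-\lambda}$:

- $\eta=\tau^{-k/2}=1/M$.
- $N^d\le2^{\lambda d}\le2^{\kappa/4}$, so $\beta\le2^{-\kappa/4}$.
- $2^s\beta^r\le2^{-\kappa r/8}$.
- $(d+r)\rho\le2r\rho\le d/6$, so the last term is at most $(e/6)^d\le2^{-d}$.

Hence $\Delta\le4N/M<1/4$. Moreover $d/\ell\le1/\tau$, so $F\le\sum_{j\ge1}(N\tau^{-k/2})^j=1/99$. This contradicts Lemma 3. ∎

*Proof of Theorem 1.*

**Part (a).** Take $k=3$ and $\rho=1/2$, so that $\theta/2=1/5324\ge\varepsilon$. For large $m$ we have $N\le c'\ell$ with $c'=12c$. Let
$$b=\Bigl\lfloor\frac{\ell}{4(100ec')^2}\Bigr\rfloor,\qquad d=4b.$$
From $\binom Nj\le(eN/j)^j$ we obtain
$$F\le\sum_{j=1}^d\bigl(ec'\sqrt{j/\ell}\bigr)^j\le\frac1{99}.$$
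The number $B=\lceil N/b\rceil$ is bounded in terms of $c$. If $s\le\ell b/(20B^2)$, Theorem 3 gives $\Delta\le1/10+o(1)$, which contradicts Lemma 3. Thus $s>\ell b/(20B^2)=\Omega(m^2)$.

**Part (b).** For the upper bound, apply Theorem 2 with $q$ equal to a sufficiently large constant times $m^\gamma$, rounded up. The memory is at most $m^{2-\gamma}$ because $\gamma<1/2$. The number of records is $O(m^{1+\gamma L})$, and $L<3\log(1/\varepsilon)$ for $\varepsilon\le10^{-4}$.

For the lower bound, part (a) gives $N^*>m$. Now let $k=\lfloor\log_{11}\frac1{36\varepsilon}\rfloor$, which is at least 2. Then
$$\log(1/\varepsilon)<\log36+(k+1)\log11\le8k.$$
Take $N=\lfloor m^{\gamma k/5}\rfloor$, so that $\tau=O(m^{2\gamma/5})$ and $\lambda=\Theta(\log m)$. For large $m$, Theorem 5 applies and requires $s=\Omega(m^{2-4\gamma/5}/\log m)$, which exceeds $m^{2-\gamma}$. An algorithm may ignore surplus records, so no smaller $N$ suffices either. Hence
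$$N^*>m^{\gamma k/5}\ge m^{\frac{\gamma}{40}\log\frac1\varepsilon}.$$

**Part (c).** Take $N=\lceil m^c\rceil$ and
$$k=\min\Bigl\{\bigl\lfloor\log_{11}\tfrac1{36\varepsilon}\bigr\rfloor,\ \bigl\lfloor\sqrt{\log m}\bigr\rfloor\Bigr\}.$$
Then $k\to\infty$, and each of $11^k$, $\tau$ and $\lambda$ is $m^{o(1)}$. Theorem 5 applies for large $m$ and gives $s\ge m^{2-o(1)}/\varepsilon$. ∎

## B. PROOF OF COROLLARY 1

All lower bounds were derived from Lemma 3, so it suffices to prove that lemma for the two tasks.

**Task (i).** By Lemma 1, the instances (2) have $\max_I\mathcal I(I)\ge\theta\ge2\varepsilon$. Fix the sparse parts and the random string as in the proof of Lemma 3. A database with $P^D=P^{BN}$ then produces the experiment $\Pr_0$. The acceptance probabilities on this database and on a random instance (2) therefore differ by at most $F+\Delta<1/3$. So the algorithm cannot succeed with probability $2/3$ on both.

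**Task (ii).** Turn a record $(u,w)$ into a labeled example by drawing a fair label $y\in\{-1,1\}$ and multiplying the first row of $u$ by $y$. The attributes of the example follow $P^{BN}$, and
$$\mathbb E[y\mid u,w]=\rho\,\chi_T(u)h_x(w).$$
Predicting $+1$ exactly on the itemset of Lemma 1 has error at most $1/2-\theta$. A successful classifier $f$ with values in $\{-1,1\}$ thus has $\mathbb E[yf]\ge\theta$. By the Cauchy–Schwarz inequality,
$$\mathbb E_w\bigl(\mathbb E_u[f(u,w)\chi_T(u)]\bigr)^2\ge(\theta/\rho)^2=121^{-k}.$$
By Parseval's identity, a given $f$ satisfies this inequality for at most $121^k$ keys. Under $\Pr_0$, the output therefore satisfies it with probability at most $(121/\ell)^k\le1/16$. The rest of the proof of Lemma 3 is unchanged. ∎
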